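# Simultaneous Synchronizability of Linear Time-Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $N$ identical linear systems whose common model is known only to belong to a family of stabilizable and detectable models. It asks when one linear time-invariant protocol, driven by relative outputs, synchronizes the network for every member of the family. For odd $N$ this is possible for every family of at most $N$ models, on a star graph in which only the center is dynamic. For even $N$, such a family can be synchronized if and only if each pair of models satisfies a parity-interlacing condition. The bound is sharp: for $N+1$ models both statements fail, and the property is not semialgebraic. For a compact set of values of one real parameter, every polynomially parametrized family can be synchronized in some network if and only if the set has zero logarithmic capacity. Finally, generic polynomial families with one input, $d$ parameters and at least $2d+2$ outputs can be synchronized on every compact parameter set, with a network size independent of the set.

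## 1 Introduction

Synchronization of identical systems is usually treated by reducing it to the stabilization of one of them. Xia and Scardovi [1] showed that a network can do more. Static output coupling may synchronize an odd number of systems that cannot be stabilized individually by static feedback, even when they violate the parity-interlacing property. For an even number of systems this never happens. A related effect was found in [2]. With dynamic protocols and a known model the gap disappears, since stabilizability and detectability suffice [3, 4]. We show that the gap returns when the model is uncertain, and that it grows with the size of the network.

Consider $N\ge 2$ copies of a system $\mathscr P=(A,B,C)$,
$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N, \tag{1}$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^q$. They are coupled by a *protocol*
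$$\dot\xi=A_c\xi+B_ce,\qquad u=C_c\xi+D_ce, \tag{2}$$
where $u$ stacks the inputs and $e$ stacks the relative outputs $e_j=y_j-y_N$, $j<N$. The class (2) allows different gains on different edges, and allows controllers to exchange signals, as in [3, 4]. All agents have the same model, which the designer knows only to lie in a given family. Its members may describe, for instance, operating conditions or common failure modes. We ask whether one protocol works for all of them.

For $N=2$ this is the simultaneous stabilization problem. Two models are governed by parity interlacing [5, 6, 7]. For three models, conditions on the real axis do not suffice [8] and no rational test exists [9]. More models can be stabilized under genericity assumptions if there are enough inputs or outputs [10, 11], or by giving up time invariance [12]. Work on robust synchronization, such as [13, 14], treats norm-bounded perturbations that vary from agent to agent. It does not use the fact that the unknown model is shared.

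Our results are as follows. All models are assumed stabilizable and detectable.

1. For odd $N$, any $N$ models can be synchronized by one protocol, without communication between controllers (Theorem 1). For even $N$, a protocol (2) exists for $N$ models if and only if each pair of them is simultaneously stabilizable (Theorem 2). No genericity is assumed, and the numbers of inputs and outputs are arbitrary.
2. For $N+1$ models both statements fail, already for second order single-input single-output (SISO) systems, and no semialgebraic test exists (Theorem 3). Thus the classical transition between two and three plants is the first case of a transition between $N$ and $N+1$.
3. If $N$ is unrestricted, the compact sets $\Theta\subset\mathbb R$ over which every polynomial family can be synchronized are exactly those of zero logarithmic capacity (Theorem 4).
4. For generic polynomial families with one input, $d$ parameters and at least $2d+2$ outputs, one network size suffices for all compact parameter sets (Theorem 5).

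Section 2 fixes notation and recalls two known facts. Section 3 derives a synchronization criterion and treats families of at most $N$ models. Section 4 proves sharpness, and Section 5 deals with infinite families. Some closing remarks follow.

## 2 Preliminaries

### 2.1 Notations

Throughout, $M=N-1$. We write $\mathcal D$ for the closed right half plane together with $\infty$, and $\mathcal I=[0,\infty]$ for its real points. The variable $\zeta=(s-1)/(s+1)$ identifies these sets with the closed unit disc and with $[-1,1]$. We use whichever of $s$ and $\zeta$ is convenient.

The ring of real rational functions without poles in $\mathcal D$ is denoted by $\mathcal R$. It contains the real polynomials in $\zeta$, and its *units* are its elements without zeros in $\mathcal D$. *Generic* means outside a proper algebraic subset. Standard facts on semialgebraic sets are taken from [15].

A *family* is a set of stabilizable and detectable systems with the same $m$ and $q$. Their orders may differ.

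### 2.2 Stable factorizations

Given a stabilizable and detectable $\mathscr P$, choose $F_0$ with $A+BF_0$ Hurwitz and set
$$G=\begin{bmatrix}G_u\\ G_y\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}+\begin{bmatrix}F_0\\ C\end{bmatrix}(sI-A-BF_0)^{-1}B. \tag{3}$$
Then $G_yG_u^{-1}$ is a right coprime factorization of the transfer matrix, and $G$ has full column rank on $\mathcal D$ [16]. We call $G$ a *graph matrix* of $\mathscr P$. Any right coprime factorization over $\mathcal R$ with $G_u(\infty)=I$ serves equally well.

**Fact A** ([5, 16]). Let $f,g\in\mathcal R$ with $g\ne0$. If $f$ is nonzero at the zeros of $g$ in $\mathcal D$, and positive at those in $\mathcal I$, then $f+gh$ is a unit for some $h\in\mathcal R$.

Call $(L,b,c)\in\mathbb R^{m\times q}\times\mathbb R^m\times\mathbb R^q$ *admissible* for $\mathscr P$ if the SISO system $(A-BLC,Bb,c^TC)$ is stabilizable and detectable.

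**Fact B.** A generic triple is admissible for a given stabilizable and detectable $\mathscr P$.

Indeed, a generic $L$ makes the eigenvalues of the controllable and observable part simple [17]. Generic $b,c$ then keep that part controllable and observable, and the remaining modes are stable.

For an admissible triple we put
$$g_0=\frac{\det(sI-A+BLC)}{(s+1)^n},\qquad g_1=g_0\,c^TC(sI-A+BLC)^{-1}Bb. \tag{4}$$
These are polynomials in $\zeta$ without common zeros in $\mathcal D$. The pair $g=(g_0,g_1)$ equals $(1,0)$ at $s=\infty$.

## 3 Synchronization criterion and finite families

**Definition 1.** A family is *$N$-synchronizable* if there is one protocol (2) such that, for each member and all initial conditions, the solutions of (1), (2) satisfy $x_i-x_j\to0$ for all $i,j$ and $\xi\to0$.

**Lemma 1.** *A family is $N$-synchronizable if and only if there is $\Phi\in\mathcal R^{Mm\times M(m+q)}$ such that*
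$$\delta=\det\big(\Phi\,(I_M\otimes G)\big) \tag{5}$$
*is a unit for the graph matrix $G$ of every member.*

*Proof.* The errors $x_j-x_N$ evolve as $M$ copies of $\mathscr P$ with inputs $u_j-u_N$ and outputs $e_j$. A synchronizing protocol therefore gives a common stabilizing controller for these copies. Conversely, such a controller is a synchronizing protocol with $u_N=0$.

A controller with left coprime fraction $-X^{-1}Y$ is stabilizing if and only if $\det(X(I\otimes G_u)+Y(I\otimes G_y))$ is a unit [16]. This is (5), with $\Phi$ obtained from $[X\ Y]$ by permuting columns. If the determinant is a unit, then $X,Y$ are automatically coprime and $X(\infty)$ is invertible, so the controller is proper. ∎

The next lemma is a form of the interpolation argument of [5, 11].

**Lemma 2.** *Let $v_1,\dots,v_k\in\mathcal R^l$ be linearly independent over $\mathbb R(s)$, and suppose that none of them vanishes at a point of $\mathcal D$. Suppose that for each $s\in\mathcal I$ some real row vector is positive on all the $v_i(s)$. Then there is $\varphi\in\mathcal R^{1\times l}$ such that every $\varphi v_i$ is a unit.*

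*Proof.* Let $g$ be a nonzero $k\times k$ minor of $V=[v_1\cdots v_k]$. At each zero $s\in\mathcal D$ of $g$ choose a row that is nonzero on all the $v_i(s)$. Take it real and positive on them if $s\in\mathcal I$, and take conjugate rows at conjugate points. Interpolate these rows by $\varphi^0\in\mathcal R^{1\times l}$.

By Fact A there are units $\varphi^0v_i+gh_i$. By Cramer's rule, $g\,(h_1,\dots,h_k)=\varphi^1V$ for some row $\varphi^1$ over $\mathcal R$. Take $\varphi=\varphi^0+\varphi^1$. ∎

Fix distinct real numbers $\kappa_1,\dots,\kappa_M$. A *star protocol* has the form
$$u_j=-(L+\kappa_jbc^T)e_j\quad(j\le M),\qquad u_N=bv,\qquad a_0(s)\,v=\sum_{j=1}^Ma_j(s)\,c^Te_j, \tag{6}$$
with $a_j\in\mathcal R$ and the last relation realized minimally at agent $N$. Each of the other agents applies a constant gain to its output difference with agent $N$. No controller signals are exchanged.

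**Lemma 3.** *Let $(L,b,c)$ be admissible for all members of a family. Let $F(w_0,w_1)$ be a form of degree $M$ with coefficients in $\mathcal R$ such that $F(g_0,g_1)$ is a unit for each member. Then a star protocol synchronizes the family.*

*Proof.* Put $\ell_j=w_0+\kappa_jw_1$. The forms $\prod_l\ell_l$ and $w_1\prod_{l\ne j}\ell_l$, $j=1,\dots,M$, are a basis of the binary forms of degree $M$. This is seen by evaluating them at the zeros of $w_1,\ell_1,\dots,\ell_M$. Define the $a_j$ by
$$F=a_0\prod_l\ell_l+\sum_ja_j\,w_1\prod_{l\neq j}\ell_l .$$
Since $F(g)$ is a unit, the $a_j$ have no common zero in $\mathcal D$, and $a_0(\infty)\neq0$. Hence the controller at agent $N$ is proper. If $\chi$ is its characteristic polynomial, then $\chi/a_0$ has neither zeros nor poles in the closed right half plane.

The transfer function from $v$ to $c^Te_j$ is $-g_1/\ell_j(g)$. The characteristic polynomial of the errors and the controller together is therefore
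$$\chi\,(s+1)^{nM}\prod_l\ell_l(g)\,\Big(1+\sum_j\frac{a_jg_1}{a_0\ell_j(g)}\Big)=\frac{\chi}{a_0}\,(s+1)^{nM}F(g),$$
which is Hurwitz. ∎

**Theorem 1.** *If $N$ is odd, every family with at most $N$ members is $N$-synchronizable by a star protocol.*

*Proof.* Choose a triple admissible for all members. Members with the same ratio $g_1/g_0$ have pairs $g$ that differ by a unit factor, so we keep only one of them. To each remaining member associate the vector
$$(g_0^M,\ g_0^{M-1}g_1,\ \dots,\ g_1^M)^T\in\mathcal R^{M+1}.$$
These vectors vanish nowhere on $\mathcal D$. There are at most $M+1$ of them, so they are independent by the Vandermonde determinant.

Since $M$ is even, $(w_0^2+w_1^2)^{M/2}$ is a form. Its row of coefficients is positive on all these vectors at every point of $\mathcal I$. Lemma 2 now gives the coefficients of a form $F$ as required in Lemma 3. ∎

For even $N$ a sign condition appears.

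**Definition 2.** Two systems with graph matrices $G,G'$ are *compatible* if $\det T>0$ whenever $s\in\mathcal I$ and $G'(s)=G(s)T$ for some matrix $T$.

This does not depend on the choice of graph matrices, and it is the parity condition of [6, 7]. Compatibility with the zero system is the parity-interlacing property.

We need a fact about constant matrices. Split $\Phi$ into its last row $\varphi$ and the matrix $\Psi$ of the other rows. Expansion along the last row gives
$$\delta_i(\Phi):=\det\big(\Phi(I_M\otimes G_i)\big)=\varphi\,v_i(\Psi). \tag{7}$$
Here $v_i(\Psi)$ is $I_M\otimes G_i$ applied to the vector of cofactors, so it lies in $\ker\Psi\cap\operatorname{im}(I_M\otimes G_i)$. It vanishes exactly when the $(Mm-1)\times Mm$ matrix $\Psi(I_M\otimes G_i)$ loses rank. For $G_i$ of rank $m$, this happens in codimension at least two in $\Psi$, over $\mathbb R$ or $\mathbb C$.

**Lemma 4.** *Let $G_1,\dots,G_k$, with $k\le M+1$, be real $(m+q)\times m$ matrices of rank $m$ with distinct images $V_i$.*

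*(i) For generic $\Psi$ the vectors $v_i(\Psi)$ are independent.*

*(ii) If $M$ is odd, the set $\mathcal U=\{\Phi\text{ real}:\ \delta_i(\Phi)>0\text{ for all }i\}$ is nonempty and connected.*

*Proof.* (i) Suppose that the $v_i$ are nonzero, and that $J$ is a minimal dependent set of indices, of size $r\ge2$. Put $\nu=\dim\sum_{i\in J}V_i$, so that $\nu\ge m+1$. There are vectors $z_i\in\mathbb R^M\otimes V_i$, $i\in J$, that sum to zero and span an $(r-1)$-dimensional subspace of $\ker\Psi$.

Up to scale, such tuples depend on at most $M(rm-\nu)-1$ parameters. Each tuple imposes $(r-1)(Mm-1)$ linear conditions on $\Psi$. The corresponding $\Psi$ thus have codimension at least
$$(r-1)(Mm-1)-M(rm-\nu)+1=M(\nu-m)-r+2\ \ge\ 1. \tag{8}$$

(ii) By (7), the part of $\mathcal U$ over any $\Psi$ with independent $v_i$ is nonempty and convex. The bound (8) is at least two unless $k=M+1$ and $\dim\sum_{i=1}^kV_i=m+1$. Outside this case, the $\Psi$ with independent $v_i$ form a connected, open and dense set. The part of $\mathcal U$ over this set is connected and is dense in the open set $\mathcal U$. Hence $\mathcal U$ is connected.

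For the remaining case, choose a common complement of the $V_i$ and coordinates in which
$$G_1=\begin{bmatrix}I\\0\end{bmatrix},\qquad G_i=\begin{bmatrix}I\\H_i\end{bmatrix}T_i .$$
Permute the columns of $\Phi$ to write it as $X[I\ \ K]$. With $\varepsilon_i=\operatorname{sign}\det T_i$, this identifies $\mathcal U$ with $GL^+_{Mm}\times\mathcal K$, where
$$\mathcal K=\{K:\ \varepsilon_i\det(I+K(I_M\otimes H_i))>0\text{ for all }i\}.$$
The assumption on $\sum V_i$ says that the columns of all the $H_i$ span a line.

Replacing $K,H_i$ by $K^T,H_i^T$ leaves these determinants unchanged. Since $M$ is odd, the signs $\varepsilon_i$ can be realized by suitable bases of the graphs of the $H_i^T$. The case already proved therefore applies to the transposed data, unless the rows of the $H_i$ also span a line.

If they do, then $H_i=h_i\,ab^T$ and the determinants equal $\det(I_M+h_iZ)$. Here $Z=(I\otimes b^T)K(I\otimes a)$ is a surjective linear function of $K$. The set of $Z$ satisfying the inequalities is open and invariant under similarity. Within it, any $Z$ can be joined to a nearby cyclic matrix. That matrix can be joined to its companion matrix, because for odd $M$ the similarity can be taken in $GL_M^+$. On companion matrices the inequalities are affine. Hence this set is connected, and so is $\mathcal K$. ∎

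**Theorem 2.** *If $N$ is even, a family with at most $N$ members is $N$-synchronizable if and only if every two of its members are compatible.*

*Proof.* (Necessity) Let $\delta,\delta'$ be the units (5) of two members. They agree at $\infty$, so they have the same constant sign on $\mathcal I$. If $G'(s)=G(s)T$, then $\delta'(s)=\delta(s)(\det T)^M$. Since $M$ is odd, $\det T>0$.

(Sufficiency) We may assume that the transfer matrices are distinct. For $s\in\mathcal I$, let $\mathcal U_s$ be the set of real $\Phi$ with $\det(\Phi(I\otimes G_i(s)))>0$ for all $i$. By compatibility, members whose $G_i(s)$ have the same image impose the same inequality. By Lemma 4, $\mathcal U_s$ is nonempty and connected.

The set $\{(s,\Phi):\Phi\in\mathcal U_s\}$ is open. So $\mathcal I$ splits into finitely many closed intervals, on each of which a constant $\Phi$ works. At a common endpoint $s$, join the two constants by a path in $\mathcal U_s$. By compactness this path also lies in $\mathcal U_{s'}$ for $s'$ near $s$. We obtain a continuous selection $\Phi(s)\in\mathcal U_s$. By uniform approximation we may take it polynomial in $\zeta$.

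Now add a small constant real matrix $\Psi'$ to its upper part $\Psi$. Positivity on $\mathcal I$ is preserved. For fixed $s$, the complex $\Psi'$ for which $v_i$ vanishes at $s$ have codimension at least two. This condition is algebraic in $(s,\Psi')$, and $s$ has one complex dimension. So for generic $\Psi'$ no $v_i$ vanishes on $\mathcal D$.

Apply Lemma 4(i) at one point of $\mathcal I$ where the images are distinct. It shows that for generic $\Psi'$ the $v_i$ are also independent over $\mathbb R(s)$. The existing last row is positive on them along $\mathcal I$. Lemma 2 therefore provides a new last row for which all the determinants (7) are units, and Lemma 1 applies. ∎

The case $N=2$ recovers the known fact that compatibility is equivalent to simultaneous stabilizability of the pair. By (3) and the Tarski–Seidenberg theorem, Theorems 1 and 2 show that, for at most $N$ models, $N$-synchronizability is a semialgebraic condition on their matrices.

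**Example 1.** Let $\dot x_i=x_i+\lambda u_i$, $y_i=x_i$, with unknown sign $\lambda=\pm1$. At $s=1$ the graph matrices differ by $T=-1$, so no network of even size can be synchronized. For $N=3$ take
$$u_1=-e_1,\qquad u_2=e_2,\qquad u_3=\frac{13s+1}{2(s+5)}\,(e_2-e_1).$$
For both signs the characteristic polynomial is $(s+5)s(s-2)+13s+1=(s+1)^3$.

**Remark 1.** Adding the zero system to a family forces $A_c$ to be Hurwitz. Hence a stable protocol exists for a given stabilizable and detectable model whenever $N$ is odd. For even $N$ it exists exactly when the model has the parity-interlacing property. This is the dynamic counterpart of the parity phenomenon in [1].

## 4 SISO systems with $N+1$ gains

For $a>1$ and $\Lambda\subset(0,\infty)$, let $\Lambda H_a$ be the family of minimal realizations of $\lambda H_a$, $\lambda\in\Lambda$, where
$$H_a(s)=\frac{s-1}{(s+1)(s-a)}.$$
In this section $g_0=(s-a)/(s+1)$ and $g_1=(s-1)/(s+1)^2$, so that the graph matrices are $(g_0,\lambda g_1)^T$. Any two members are compatible.

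For any $\Phi$, the determinant (5) has the form
$$\delta(\zeta,\lambda)=\sum_{j=0}^Mf_j\,g_0^{M-j}(\lambda g_1)^j,\qquad f_j\in\mathcal R. \tag{9}$$
It is independent of $\lambda$ at $\zeta=0$. It is proportional to $\lambda^M$ at $\zeta=\rho:=(a-1)/(a+1)$.

We use the following consequence of a theorem of Cartan [18]; see also [19, Theorems 1.7 and 1.9].

**Fact C.** Consider a sequence of tuples $(h_0,\dots,h_N)$ of zero-free holomorphic functions on the open unit disc, each tuple summing to zero. Then for some $i\ne j$ a subsequence of $h_i/h_j$ converges locally uniformly to a zero-free holomorphic function.

**Theorem 3.** *Let $N\ge2$.*

*(i) If $\Lambda$ consists of $N+1$ positive numbers, then $\Lambda H_a$ is not $N$-synchronizable for any $a>1$ sufficiently close to $1$.*

*(ii) The set of pairs $(t,a)$, with $t\ge3$ and $a>1$, for which $\{1,t,\dots,t^N\}H_a$ is $N$-synchronizable is not semialgebraic. In particular, $N$-synchronizability of $N+1$ second order SISO systems is not a semialgebraic condition.*

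*Proof.* Suppose that $\{\lambda_0,\dots,\lambda_N\}H_a$ is $N$-synchronizable. The functions
$$h_i=\frac{\delta(\cdot,\lambda_i)}{\prod_{j\ne i}(\lambda_i-\lambda_j)}$$
are zero-free. Their sum is a divided difference of order $N$ of a polynomial of degree at most $N-1$ in $\lambda$, so it vanishes. By (9),
$$\frac{(h_i/h_j)(\rho)}{(h_i/h_j)(0)}=\Big(\frac{\lambda_i}{\lambda_j}\Big)^M. \tag{10}$$

(i) Suppose that synchronization were possible along a sequence $a\to1$. Then $\rho\to0$. By Fact C, for some $i\neq j$ the left side of (10) tends to $1$ along a subsequence. The right side is a constant different from $1$, a contradiction.

(ii) Let $a^*(t)$ be the infimum of the $a$ for which the family is $N$-synchronizable. Suppose that it is synchronizable along a sequence with $t\to\infty$ and $a$ bounded. By Fact C, for some $i\ne j$ the left side of (10) stays away from $0$ and $\infty$ along a subsequence. The right side is $t^{M(i-j)}$, a contradiction. Thus $a^*(t)\to\infty$.

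We now show that
$$a^*(t)=O\big((\log t)^{4N}\big). \tag{11}$$
This proves (ii), since a semialgebraic function tending to infinity grows at least like a positive power of $t$. The construction uses a covering map, as in the gain margin problem [20].

Give $\Omega=\mathbb P^1\setminus\{1,t,\dots,t^N\}$ its hyperbolic metric of curvature $-1$. Let $\ell$ be the length of the negative real axis, from $\infty$ to $0$. Write $\lambda=-e^y$. For real $y$, the disc with center $y$ and radius
$$R(y)=\big(\pi^2+\operatorname{dist}(y,\mathbb Z\log t)^2\big)^{1/2}$$
is mapped into $\Omega$. By the Schwarz lemma, the density of the metric in $y$ is at most $2/R(y)$. The range $-1\le y\le N\log t+1$ therefore contributes at most $4N\log\log t+O(1)$ to $\ell$. The two remaining ends have bounded length, by comparison with the discs $|\lambda|<1$ and $|\lambda|>t^N$. It thus suffices to synchronize the family whenever $\log a>\ell$.

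The negative axis is a geodesic, by symmetry. So there is a covering map $\varpi$ from the unit disc onto $\Omega$ that commutes with conjugation and satisfies $\varpi(0)=\infty$ and $\varpi(r_0)=0$, where $r_0=\tanh(\ell/2)<\rho$. Write $\varpi=-\alpha/\beta$, where $\alpha,\beta$ are holomorphic, real on the real axis, and without common zeros.

Choose $\eta>0$ and $r<1$ so that $\psi=r\zeta/(1+\eta s)$ takes the value $r_0$ at $s=a$. Then $|\psi|\le r$ on $\mathcal D$, and $\psi$ vanishes at $s=1$ and $s=\infty$. Hence $X=\alpha(\psi)/g_0$ and $Y=\beta(\psi)/g_1$ are holomorphic near $\mathcal D$. Moreover
$$Xg_0+\lambda Yg_1=\alpha(\psi)+\lambda\beta(\psi)\neq0\quad\text{on }\mathcal D,\qquad\lambda\in\{1,t,\dots,t^N\}.$$
Replace $X,Y$ by sufficiently accurate Taylor polynomials in $\zeta$, and take $\Phi=I_M\otimes[X\ Y]$ in Lemma 1. This proves (11). ∎

## 5 Parametrized families

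We now leave the size of the network free. A *polynomial family over $\Theta$* is a family $(A(\theta),B(\theta),C(\theta))$, $\theta\in\Theta$, whose entries are real polynomials in $\theta$. As always, its members are stabilizable and detectable.

### 5.1 One parameter

Let $\Theta\subset\mathbb R$ be compact and nonempty, with logarithmic capacity $\operatorname{cap}\Theta$. We use the following facts from [21].

- If $\operatorname{cap}\Theta=0$, then $\Theta$ has zero length. It carries a probability measure $\mu$ with $\int\log|\theta-\theta'|\,d\mu(\theta')=-\infty$ for all $\theta\in\Theta$ (Evans). For each $l$ there are nodes $\theta_0,\dots,\theta_l\in\Theta$ such that $\epsilon_l=\max_{\theta\in\Theta}\prod_i|\theta-\theta_i|$ satisfies $\epsilon_l^{1/l}\to0$ (Fekete).
- If $\operatorname{cap}\Theta>0$, then its equilibrium measure $\mu$ satisfies $\int\log|\theta-z|\,d\mu(\theta)\ge\log\operatorname{cap}\Theta$ for all $z\in\mathbb C$ (Frostman).

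All countable compact sets, and some Cantor sets, have zero capacity.

In the next two lemmas $\operatorname{cap}\Theta=0$. The map $g(\zeta,\theta)\in\mathbb C^2$ is polynomial and does not vanish on $\Delta\times\Theta$, where $\Delta=\{|\zeta|\le r\}$ and $r>1$. Put
$$\pi(\zeta,\theta)=(\zeta,[g(\zeta,\theta)]),\qquad \Sigma=\pi(\Delta\times\Theta)\subset\Delta\times\mathbb P^1 .$$
The set $\Sigma$ is the union of the graphs $\Gamma_\theta=\pi(\Delta\times\{\theta\})$. Cohomology is Čech cohomology with integer coefficients.

**Lemma 5.** $H^2(\Sigma)=0$.

*Proof.* Let $W(\zeta,\theta,\theta')=\det[g(\zeta,\theta),g(\zeta,\theta')]$. If $W\equiv0$, then $\Sigma$ is a disc. Otherwise, regard $W$ as a polynomial in $\zeta$ and divide it by the greatest common divisor of its coefficients, obtaining $W_1$. Then $W_1(\cdot,\theta,\theta')\equiv0$ for only finitely many pairs $(\theta,\theta')\in\mathbb C^2$. Call their first coordinates *exceptional*, and let $\Sigma_0$ be the union of the graphs $\Gamma_\theta$ with $\theta\in\Theta$ exceptional. Set
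$$Z=\{(\zeta,\theta)\in\Delta\times\Theta:\ W_1(\zeta,\theta,\theta')=0\text{ for some }\theta'\in\Theta\},\qquad S=\Sigma_0\cup\pi(Z).$$
The compact set $S$ contains every point at which two distinct graphs meet.

Let $Z'$ be the part of $Z$ where $\theta$ is not exceptional. For such $\theta$, the roots of $W_1(\cdot,\theta,\theta')$ are locally analytic in $\theta'$, except at finitely many $\theta'$. Since $\Theta$ has zero length, so does the slice of $Z$ over $\theta$. Hence $Z'$ is totally disconnected. It is also $\sigma$-compact.

For fixed $\zeta$, the map $\theta\mapsto[g(\zeta,\theta)]$ is finite-to-one, except for finitely many $\zeta$ at which it is constant. The set $\{(\zeta,\theta)\in\Delta\times\mathbb R:g\neq0\}$ therefore splits into finitely many semialgebraic pieces on each of which $\pi$ is injective or constant. These pieces are $\sigma$-compact. So $\pi(Z')$ is a countable union of compact totally disconnected sets. By the countable sum theorem [22] it has topological dimension at most zero.

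It follows that $H^2(S,\Sigma_0)=0$. Also $H^2(\Sigma_0)=0$, because $\Sigma_0$ consists of finitely many discs glued at finitely many points. Thus $H^2(S)=0$.

Let $\mathcal T$ be the space of distinct graphs, with the uniform metric. It is a Lipschitz image of $\Theta$, so it is compact and totally disconnected. Let $\tilde S$ be the preimage of $S$ under the evaluation map $\Delta\times\mathcal T\to\Sigma$. This map is injective off $\tilde S$, so
$$H^2(\Sigma,S)\cong H^2(\Delta\times\mathcal T,\tilde S).$$
Each slice of $\tilde S$ over $\mathcal T$ is either the whole disc or of dimension at most zero. Since $\mathcal T$ is totally disconnected, continuity of Čech cohomology gives $H^1(\tilde S)=0$ and $H^2(\Delta\times\mathcal T)=0$. The exact sequences of the two pairs now give $H^2(\Sigma,S)=0$ and $H^2(\Sigma)=0$. ∎

Let $\mathcal O(1)$ be the line bundle on $\mathbb C\times\mathbb P^1$ whose sections are the functions homogeneous of degree one in $w=(w_0,w_1)$. The construction of Stein neighborhoods of polar sets below is in the spirit of [23].

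**Lemma 6.** *The bundle $\mathcal O(1)$ has a zero-free holomorphic section $\sigma$ on an open neighborhood $U$ of $\Sigma\cap\{|\zeta|<r\}$.*

*Proof.* By Lemma 5, the Chern class of $\mathcal O(1)$ vanishes on a neighborhood of $\Sigma$.

Each slice $\Sigma_\zeta$ has zero length, so it omits a point of $\mathbb P^1$. Locally in $\zeta$ there is therefore an affine coordinate $z$ that is finite on the slices. Patch the functions $|z|^2$ by a partition of unity in $\zeta$, and add a large multiple of $|\zeta|^2$. This gives a smooth strictly plurisubharmonic function $\psi$ near $\Sigma$.

With Evans' measure $\mu$, define
$$\tau(\zeta,[w])=\int\log\frac{|\det[w,g(\zeta,\theta)]|}{\|w\|}\,d\mu(\theta)+c_1\psi .$$
The complex Hessian of the integral is bounded below by that of $-\log\|w\|$. So for large $c_1$ the function $\tau$ is plurisubharmonic near $\Sigma$, over $|\zeta|<r$. It is upper semicontinuous, and smooth off $\Sigma$. It equals $-\infty$ on $\Sigma$, because $|W(\zeta,\theta,\theta')|\le\text{const}\cdot|\theta-\theta'|$.

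Fix a compact neighborhood of $\Sigma$ in $\Delta\times\mathbb P^1$ on which all these properties hold. For large $c_2$, its subset $\{\tau\le-c_2\}$ avoids its relative boundary. Let $U$ be its subset $\{\tau<-c_2,\ |\zeta|<r\}$. Take a smooth convex nondecreasing function $\chi$ on $(-\infty,-c_2)$ that is constant near $-\infty$ and tends to $+\infty$ at $-c_2$. Then
$$\psi+(r^2-|\zeta|^2)^{-1}+\chi(\tau)$$
is a smooth strictly plurisubharmonic exhaustion of $U$. Hence $U$ is Stein. On a Stein manifold, a line bundle with zero Chern class is holomorphically trivial [24]. ∎

**Theorem 4.** *Let $\Theta\subset\mathbb R$ be compact and nonempty.*

*(i) If $\operatorname{cap}\Theta=0$, every polynomial family over $\Theta$ is $N$-synchronizable by a star protocol for all sufficiently large odd $N$.*

*(ii) If $\operatorname{cap}\Theta>0$, there is a polynomial family of pairwise compatible second order SISO systems over $\Theta$ that is not $N$-synchronizable for any $N$.*

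*Proof.* (i) We first find one triple $p=(L,b,c)$ admissible for all members. Consider the pairs $(p,\theta)$, $\theta\in\mathbb R$, for which the system is stabilizable and detectable but $p$ is not admissible. They form a semialgebraic set, which has empty interior by Fact B. Off a nowhere dense set of $p$, it is a finite union of graphs $\theta=h(p)$ of continuous functions on open cells.

By Fact B no such $h$ is constant on a ball. Since $\Theta$ contains no interval, each $h^{-1}(\Theta)$ is nowhere dense. So the required triple exists. The pair $g$ in (4) is polynomial in $(\zeta,\theta)$. By compactness it has no zero on $\Delta\times\Theta$ for some $r>1$, and Lemma 6 applies.

Following an idea used in the theory of rational convexity [25], we approximate a high power of $\sigma$ by a global form. For $|\zeta|<r$, let $F_l(\zeta;\cdot)$ be the unique binary form of degree $l$ that interpolates $\sigma^l$ at the $l+1$ points $[g(\zeta,\theta_i)]$, counted with multiplicity. Here the $\theta_i$ are the Fekete nodes.

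Fix $\zeta_0$ with $|\zeta_0|<r$, and an affine coordinate $z$ finite on $\Sigma_{\zeta_0}$. In this coordinate, sections become functions and forms become polynomials. Choose a cycle $\gamma$ in the slice $U_{\zeta_0}$ that avoids $\Sigma_{\zeta_0}$, winds once around each point of $\Sigma_{\zeta_0}$, and winds around no point outside $U_{\zeta_0}$. The same cycle serves for all $\zeta$ near $\zeta_0$.

Write $z(\zeta,\theta)$ for the coordinate of $[g(\zeta,\theta)]$, and $E(y)=\prod_{i=0}^l(y-z(\zeta,\theta_i))$. Hermite's formula reads
$$F_l(\zeta;z)=\frac1{2\pi i}\oint_\gamma\frac{E(y)-E(z)}{E(y)\,(y-z)}\,\sigma(\zeta,y)^l\,dy .$$
It shows that the coefficients of $F_l$ are holomorphic in $\zeta$, also where nodes collide. For $z\in\Sigma_\zeta$ it gives
$$\sigma(\zeta,z)^l-F_l(\zeta;z)=\frac{E(z)}{2\pi i}\oint_\gamma\frac{\sigma(\zeta,y)^l}{E(y)\,(y-z)}\,dy. \tag{12}$$

The function $z(\zeta,\theta)$ is Lipschitz in $\theta$. Hence $|E(z)|\le c^{\,l+1}\epsilon_l$ on $\Sigma_\zeta$, with $c$ independent of $l$. The integral in (12) grows at most exponentially in $l$, and $|\sigma|$ is bounded below on $\Sigma_\zeta$. These bounds are uniform near $\zeta_0$. Covering the closed unit disc by finitely many such neighborhoods, we obtain a constant $c'$ with
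$$|F_l/\sigma^l-1|\le (c')^{\,l+1}\epsilon_l\qquad\text{on }\Sigma\cap\{|\zeta|\le1\}.$$
The right side tends to zero. So for all large $l$ the form $F_l$ has no zero on this compact set.

Replace the coefficients of $F_l$ by sufficiently accurate Taylor polynomials, and multiply the result by $\overline{F_l(\bar\zeta;\bar w)}$. Since $\Sigma$ is invariant under conjugation, the product still has no zero on the set. It is a form of degree $2l$ with coefficients in $\mathcal R$. Lemma 3 now applies with $N=2l+1$.

(ii) Translate $\Theta$ to a set $\Lambda\subset(0,\infty)$, and suppose that $\Lambda H_a$ is $N$-synchronizable. Let $\mu$ be the equilibrium measure of $\Lambda$, and let $\delta$ be as in (9). The function
$$h(\zeta)=\int\log|\delta(\zeta,\lambda)|\,d\mu(\lambda)$$
is harmonic in the unit disc and continuous on its closure.

Let $f=f_Mg_1^M$ be the coefficient of $\lambda^M$ in (9). Factoring $\delta$ as a polynomial in $\lambda$ and applying Frostman's inequality gives
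$$h\ge\log|f|+M\log\operatorname{cap}\Lambda .$$
The function $f/\zeta^M$ is holomorphic and has the same modulus as $f$ on the unit circle. By the maximum principle, the inequality remains true with $f/\zeta^M$ in place of $f$.

At $\zeta=\rho$ we have $\delta=f(\rho)\lambda^M\neq0$. Evaluating the improved inequality there yields
$$\operatorname{cap}\Lambda\le\rho\,\max\Lambda ,$$
whatever the value of $N$. This is false for $a$ close to $1$. ∎

### 5.2 Several outputs and an example

Theorem 4(ii) concerns the worst family. With several outputs, typical families behave much better.

Let $m=1$ and $\theta\in\mathbb R^d$. Consider the controller canonical realizations of
$$\frac{1}{p_0(s,\theta)}\big(p_1(s,\theta),\dots,p_q(s,\theta)\big)^T. \tag{13}$$
The $p_j$ are real polynomials of degree at most $r\geq1$ in $\theta$. In the variable $s$, the polynomial $p_0$ is monic of degree $n\ge1$ and the others have lower degree. Homogenize all the $p_j$ to degree $r$ in $(\theta_0,\theta)$, where $\theta_0$ is a new variable.

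Call (13) *embedded* if, for every $s\in\mathbb C$, the map $[p_0:\dots:p_q]$ is an embedding of $\mathbb P^d$ into $\mathbb P^q$. The $p_j$ then have no common zero, so the realizations are minimal.

**Theorem 5.** *If (13) is embedded, there is an odd $N$ such that, for every compact $\Theta\subset\mathbb R^d$, the family (13) with $\theta\in\Theta$ is $N$-synchronizable. For fixed $n,r$ and $q\ge2d+2$, generic families (13) are embedded.*

*Proof.* The map $\mathbb C\times\mathbb P^d\to\mathbb C\times\mathbb P^q$ is a closed embedding. By Serre's vanishing theorem [26], for some $k\ge 2$ every section of $\mathcal O(kr)$ on the source is the restriction of a form of degree $k$ with coefficients in $\mathbb C[s]$. Apply this to $\theta_0^{kr}$, take real parts of the coefficients, and set $\theta_0=1$. We obtain a form $Q(s;w)$ of degree $k$ over $\mathbb R[s]$ with
$$Q\big(s;p_0(s,\theta),\dots,p_q(s,\theta)\big)=1 .$$

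The graph matrix is $G=(p_0,\dots,p_q)^T/(s+1)^n$, with first entry $G_u$. Let $\phi=1-(1+\eta s)^{-l}$, with $\eta>0$ and $l\ge nk+\deg_sQ$. The form
$$F=\phi\,w_0^k+(1-\phi)(s+1)^{nk}Q(s;w)$$
has coefficients in $\mathcal R$, and $F(G)=1+\phi\,(G_u^k-1)$. We have $|\phi|\le2$ on $\mathcal D$, and $\phi\to0$ on bounded sets as $\eta\to0$. Also $G_u\to1$ as $s\to\infty$, uniformly on $\Theta$. Hence for small $\eta$ the function $F(G)$ is a unit for all $\theta\in\Theta$.

We linearize $F$ by the generalized Clifford algebra construction [27]. Write $F$ as a sum of $T=\binom{k+q}{q}$ terms, one for each monomial. Write the $j$th term as a product of $k$ linear forms over $\mathcal R$, and let $L_j$ be the $k\times k$ cyclic shift weighted by these forms. Then $L_j^k$ is that term times $I$.

Let $\omega$ be a primitive $k$th root of unity and $D=\operatorname{diag}(1,\omega,\dots,\omega^{k-1})$, so that $DL_j=\omega L_jD$. Put
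$$E_j=D^{\otimes(j-1)}\otimes L_j\otimes I^{\otimes(T-j)},\qquad E=\sum_jE_j .$$
For $i<j$ we have $E_jE_i=\omega E_iE_j$. The intermediate Gaussian binomial coefficients vanish at $\omega$, so $E^k=\sum_jE_j^k=F\cdot I$.

Write $E=E'+iE''$, where $E',E''$ are matrices of linear forms over $\mathcal R$. The matrix $E'-iE''$ arises in the same way from $\bar\omega$, so its $k$th power is also $F\cdot I$. Therefore
$$\begin{bmatrix}E'&-E''\\E''&E'\end{bmatrix}$$
is invertible wherever $F\neq0$. Evaluated at $w=G$, it has the form $\Phi(I_M\otimes G)$ with $M=2k^T$. Lemma 1 applies with $N=2k^T+1$, which does not depend on $\Theta$.

For the last assertion, note that the map fails to be an embedding at $s$ exactly when the $p_j$ restrict with rank at most one to some subscheme of length two in $\mathbb P^d$. For fixed $s$ and a fixed subscheme, this condition has codimension $q$ in the coefficients. The choice of $s$ and of the subscheme has $2d+1$ parameters. So generic families are embedded when $q>2d+1$. ∎

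**Example 2.** Let $p_0=s-1$, and let $p_1,\dots,p_4$ be the Legendre polynomials in $\theta$ of degrees $1,\dots,4$. For $s\neq1$ the $p_j$ span all quartics, so they define an embedding. For $s=1$ they span the quartics with zero mean on $[-1,1]$. These also define an embedding, because for every nonzero complex quadratic $h$ the multiple $h\bar h$ has nonzero mean.

By Theorem 5, one network size suffices for every compact interval of values of $\theta$. Two agents, on the other hand, fail already on $[-1,1]$. Indeed, for $N=2$ the value of (5) at $s=1$ is a real polynomial in $\theta$ with zero mean on $[-1,1]$, and so it has a root there.

## 6 Conclusions

We studied synchronization by one linear time-invariant protocol when the common model of the agents is uncertain. A network of $N$ agents tolerates any $N$ stabilizable and detectable models, subject to pairwise parity interlacing when $N$ is even, and in general no more. Allowing arbitrarily large networks extends the guarantee, for one-parameter polynomial families, exactly to the compact parameter sets of zero capacity. Generic single-input polynomial families with enough outputs admit arbitrarily large compact parameter sets.

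The results concern existence. We have not bounded the order of the protocols or their sensitivity to differences between agents. The protocols of Theorems 2 and 5 may require communication between controllers. It remains open how many models can be tolerated on a prescribed sparse graph when such communication is excluded.
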